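# EM with Gradient M-Steps for Mixture Weights: Global Convergence, Exponential Slowdown, and Benefits of Long M-Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum-likelihood estimation of the weights of a $K$-component mixture by a generalized EM algorithm, called GEM($S$), whose M-step consists of $S$ gradient steps on softmax logits. The log-likelihood is concave in the weights, and exact EM reaches accuracy $\epsilon$ within $N=(\log K)/\epsilon$ iterations. Gradient M-steps are a standard substitute for exact ones, but their classical theory is local or concerns stationary points. It does not say whether this global guarantee survives. We answer that question with three results, stated here for unit step size:

(1) For every $S$, GEM($S$) converges to the maximum likelihood from every initialization. From uniform weights it needs at most $(2S/\epsilon)^{O(K)}$ gradient steps.

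(2) The exponential dependence on $K$ is necessary for every $S\le e^{cN}$, already with two distinct observations. For $\epsilon\le1/K$, the worst-case time in this range is $(S/\epsilon)^{\Theta(K)}$. The lower bound persists when the M-steps are lengthened polynomially over time.

(3) Once $\log S\ge CN\log N$, at most $2N$ E-steps suffice.

Thus no choice of $S$ makes the method polynomial in $K$ and $1/\epsilon$. The M-step length at which it recovers the guarantee of EM is determined up to a logarithm in the exponent.

## 1 Introduction

The expectation-maximization (EM) algorithm (Dempster et al., 1977) is the standard method for fitting latent-variable models. Its most basic task is to estimate the weights of a mixture whose components are given. This task includes nonparametric maximum likelihood on a grid, emission tomography (Vardi et al., 1985) and log-optimal portfolio selection (Cover, 1984). It is also a subproblem of every larger mixture fit.

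There are two common ways to update the weights, and they are understood very unequally.

(1) With the exact M-step, the theory is global. The iterates converge to a maximizer (Csiszár & Tusnády, 1984; Vardi et al., 1985). From uniform weights, the log-likelihood gap after $b$ iterations is at most $(\log K)/b$, whatever the data (Zhao, 2021; Aubin-Frankowski et al., 2022).

(2) Mixtures trained by gradient methods usually represent their weights by softmax logits (Bishop, 1994; Salakhutdinov et al., 2003). Maximization is then replaced by one or several gradient steps, which gives a *generalized* EM algorithm. Existing justifications for partial M-steps give stationarity under compactness assumptions (Wu, 1983) or local rates (Lange, 1995; Balakrishnan et al., 2017). Neither covers the typical case in which some optimal weights are zero, so that the optimal logits lie at infinity.

The comparison of EM with gradient ascent is an old topic (Xu & Jordan, 1996), but to our knowledge the following questions are unanswered even for this concave problem. Does a fixed number of gradient steps per M-step find the maximum likelihood? Is the slowdown relative to EM polynomial? How long must an M-step be before it can stand in for an exact one?

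**Contributions and outline.** Section 2 defines GEM($S$) and describes how it departs from EM. Section 3 answers the three questions.

1. Theorem 3.2: GEM($S$) converges globally for every $S$, at an explicit rate. No assumption is made on likelihood ratios or on the location or uniqueness of the maximizer.
2. Theorem 3.3: the running time is exponential in $K$ in the worst case, unless the M-step length is exponential in the iteration bound of EM. This matches Theorem 3.2 up to a constant in the exponent when $\epsilon\le1/K$.
3. Theorem 3.5: slightly beyond that length, GEM($S$) meets the iteration bound of EM up to a factor of two.

Sections 4 and 5 cover related work and limitations. Complete proofs are in the appendices.

## 2 A high-level view of GEM(S) dynamics

An instance consists of finitely many observations $i$, with positive frequencies summing to one, and likelihoods $\ell_a(i)\ge0$ for components $a\in[K]$, where $K\ge2$. Every observation has positive likelihood under some component. Write $\mathbb E$ for the average over observations. For weights $\pi$ in the simplex, define

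$$f_\pi=\sum_a\pi(a)\ell_a,\qquad L(\pi)=\mathbb E\log f_\pi,\qquad R_\pi(a)=\mathbb E[\ell_a/f_\pi].$$

Exact EM replaces $\pi$ by the entrywise product $\pi\odot R_\pi$. GEM instead parameterizes $\pi_\theta(a)\propto e^{\theta(a)}$ and fits this target by gradient steps. We abbreviate $\pi_{b,s}=\pi_{\theta_{b,s}}$ and $\pi_b=\pi_{b,0}$.

> **Algorithm 1: GEM**
>
> **Input:** logits $\theta_{0,0}$, step size $\eta\in(0,1]$, M-step lengths $S_0,S_1,\dots$
>
> For each stage $b=0,1,\dots$:
>
> 1. E-step: set $M_b=\pi_b\odot R_{\pi_b}$.
> 2. M-step: for $s=0,\dots,S_b-1$, set $\theta_{b,s+1}=\theta_{b,s}+\eta(M_b-\pi_{b,s})$.
> 3. Set $\theta_{b+1,0}=\theta_{b,S_b}$.

GEM($S$) is the case $S_b\equiv S$. Each M-step is gradient descent on $\mathrm{KL}(M_b\|\pi_\theta)$, and GEM(1) is plain gradient ascent on $L(\pi_\theta)$.

Two features explain the results below. First, a component whose weight and target are well below $1/(\eta S)$ barely moves its logit during a stage. It keeps losing weight whenever the dominant logit rises. Second, the sum of the logits is conserved. Lowering the logits of $K-2$ useless components by one therefore raises the dominant logit by about $K$. A useful component that falls behind the useless ones must recover while this happens, and its gradient shrinks exponentially in $K$.

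## 3 In-depth analysis for mixture weights and softmax logits

**Problem setup.** Fix a maximizer $\pi^\star$ of $L$, and let $d(\pi)=L(\pi^\star)-L(\pi)$ and $d_b=d(\pi_b)$. For $\epsilon\in(0,1]$, let $T_\epsilon$ be the number of gradient steps taken before the first stage with $d_b\le\epsilon$. Put $\lambda=\eta S$.

Unless stated otherwise, $\theta_{0,0}=0$. Then $d_0\le\log K$, because $f_{\pi_0}\ge f_{\pi^\star}/K$. Any other initialization is centered so that its logits sum to zero. The updates preserve this sum.

### 3.1 Global convergence to the maximum likelihood

The analysis of exact EM rests on the decrease of $\mathrm{KL}(\pi^\star\|\pi_b)$, which can fail for GEM. We use a different potential and a different clock. Let $\theta^t$ and $\pi^t$ denote the state after $t$ gradient steps in total, and set

$$u^t(a)=e^{-\theta^t(a)},\qquad Z^t=\sum_ae^{\theta^t(a)},\qquad \tau^t=\sum_{r<t}\frac{\eta}{Z^r},\qquad \bar u=\max_au^0(a).$$

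**Lemma 3.1 (Progress of one gradient step).** If step $t$ belongs to stage $b$, then for every $a$,

$$u^t(a)-u^{t+1}(a)\ge\frac{\eta}{Z^t}\log\frac{M_b(a)}{\pi^t(a)}.\tag{1}$$

Moreover, for every $t$,

$$Z^t\ge K,\qquad u^t(a)\le\bar u+2\tau^t,\qquad(\bar u+2\tau^t)^K\ge2\eta t.\tag{2}$$

**Theorem 3.2 (Upper bound).** For every instance, every $S\ge1$ and all finite initial logits, GEM($S$) satisfies $d_b\downarrow0$. From uniform weights,

$$T_\epsilon\le\frac1{2\eta}\left(\frac{5+2\lambda^2}{\epsilon^2}\right)^{K},\qquad\text{and}\qquad T_\epsilon\le\frac1{2\eta}\left(1+\frac2\epsilon\right)^K\ \text{ if }S=1.$$

*Proof sketch.* Average (1) under $\pi^\star$. At the first step of a stage, the potential $\langle\pi^\star,u\rangle$ falls by at least $d_b$ per unit of $\tau$. Later steps incur an error controlled by the likelihood gained in that stage, and these gains are summable. Hence $\tau$ is at most polynomial in $\lambda$ and $1/\epsilon$ while the gap exceeds $\epsilon$. The last inequality in (2) converts this into a bound on $t$. See Appendix A. ∎

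### 3.2 A matching exponential lower bound

Inexact methods are often repaired by lengthening the inner loop polynomially over time. The next theorem covers such schedules too. GEM($S$) is the case $p=0$.

**Theorem 3.3 (Lower bound).** For every integer $p\ge0$ there are constants $c>0$ and $K_0$, depending only on $p$, with the following property. Let $K\ge K_0$, $\epsilon\le c$ and $\lambda=\eta S\le K^{c/\epsilon}$, and put $\Lambda=\max\{1,\lambda/K\}$. There is an instance with two observations on which GEM, with $S_b=S(b+1)^p$ and uniform initial weights, satisfies

$$T_\epsilon\ge\frac1\eta\left(\frac{c\Lambda^2}{\epsilon}\right)^{(K-1)/3}.$$

We record three consequences for large $K$.

- **Constant accuracy is already hard.** Gradient ascent on the logits can need $2^{\Omega(K)}$ steps to reach a fixed accuracy that EM reaches in $O(\log K)$ iterations.
- **The bounds match.** If $\epsilon\le1/K$, then $\Lambda^2/\epsilon\ge\max\{1/\epsilon,\lambda\}$. So for $\lambda\le K^{c/\epsilon}$, the worst case of GEM($S$) satisfies
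$$\log(\eta T_\epsilon)=\Theta\Big(K\log\frac{1+\lambda}{\epsilon}\Big).$$
In this range, substantially longer M-steps make the worst case worse.
- **No choice of $S$ is polynomial.** If $\lambda>K^{c/\epsilon}$, one stage already costs more than $K^{c/\epsilon}$ steps. For all $S$ and $\eta$, the worst case is therefore at least $\min\{(c/\epsilon)^{(K-1)/3},K^{c/\epsilon}\}$. At $\epsilon=1/K$ this is $K^{\Omega(K)}$, against $K\log K$ iterations of EM.

*Proof sketch.* One observation is common and the other is rare. Component 1 explains only the rare one, and component 2 is best on the common one. The other $K-2$ components are identical decoys. They are slightly worse than component 2 overall, but explain the rare observation well enough to make component 1 redundant while they dominate.

During a long first phase, the weight of component 1 falls far below that of a decoy. Once component 2 takes over, component 1 becomes useful. However, its logit cannot gain much until each decoy has lost a substantial amount of its own logit. By conservation, the odds between component 2 and a decoy must first become exponential in $K$. These odds grow at most linearly with the number of gradient steps. See Appendix B. ∎

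**Remark 3.4.** The proof keeps the gap at least $2\epsilon$ over a finite horizon. By continuity, the bound therefore holds for all nearby instances, including ones with positive likelihoods and distinct components. These can be realized by unit-variance Gaussians in the plane with observations at $(\pm1,0)$. The first coordinate of a mean sets the ratio of its two likelihoods, and the second sets their scale, up to an irrelevant factor common to all components.

### 3.3 Benefits of long M-steps

With $N=(\log K)/\epsilon$, the hypothesis on $\lambda$ in Theorem 3.3 reads $\log\lambda\le cN$. This range is optimal up to a factor $\log N$.

**Theorem 3.5.** Let $B=\lceil2N\rceil$. If $\lambda\ge B^{200B}$, then on every instance GEM($S$) reaches accuracy $\epsilon$ within $2N$ stages, that is, $T_\epsilon\le2NS$.

For a fixed small $\epsilon$ and $\eta=1$, a suitable $S$ thus reduces the worst-case total number of gradient steps from $2^{\Omega(K)}$ to $K^{O(\log\log K)}$.

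*Proof sketch.* A long M-step has small additive error, whereas the analysis of EM needs small relative error. Apart from a set of small $\pi^\star$-mass, no component shrinks fast enough in $B$ stages for this distinction to matter. For the exceptional components, we show that the softmax normalizer grows by a factor of at most $1+\lambda$ per stage. This limits how small their weights can become. See Appendix C. ∎

**Remark 3.6.** Changing the target removes the obstruction, by the log-barrier argument of Agarwal et al. (2021). The smoothed target $(1-\alpha)M_b+\alpha/K$ is the EM target after adding $K$ pseudo-observations, each explained by one component only. By Lemma A.2, the gradient has sup-norm at most $\alpha/K$ at the start of one of the first $O(K^2\log K/(\eta\alpha^2))$ stages. There $(1-\alpha)R_{\pi_b}\le1$, so Lemma A.1 gives $d_b\le\log\frac1{1-\alpha}$.

## 4 Related work

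**Exact and generalized EM.** The global theory for mixture weights goes back to Cover (1984), Csiszár and Tusnády (1984) and Vardi et al. (1985). The first inequality in Lemma A.1 is classical in that literature. Kunstner et al. (2021) and Aubin-Frankowski et al. (2022) derive rates by viewing EM as mirror descent. For partial M-steps, Wu (1983) gives conditions for stationarity. Lange (1995) shows that one Newton step retains the local rate of EM, and Balakrishnan et al. (2017) prove local guarantees for one gradient step. Theorem 3.3 shows that global complexity need not be retained by gradient M-steps, even for a concave likelihood.

**Global analyses of gradient EM.** Recent work applies gradient steps to the component parameters and treats the weights by other means. Xu et al. (2024) hold them fixed, and exhibit exponentially long plateaus caused by badly placed means. Zhou et al. (2025) and Candocia et al. (2026) solve a convex problem for the weights. Zhang et al. (2026) and Bing et al. (2026) use the exact M-step for them. Our results concern the remaining option of taking gradient steps on the weight logits.

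**Softmax policy gradient.** The closest work is Wang et al. (2026). Their stage-wise REINFORCE method for bandits is GEM($S$) with a single observation, up to a rescaling of the step size in each stage. They prove global convergence and an asymptotic $\Theta(1/T)$ rate. If the best action starts with probability $x\to0$, they show that $S=1$ needs $\Omega(x^{-(K-1)})$ steps, while a suitable $S$ needs $O(x^{-1}\log(1/x))$. We use their technique of converting conservation of the logit sum into an exponent of order $K$, as well as the monotonicity of the gradient norm within a stage.

In a bandit the ranking of actions never changes, and uniform initialization gives polynomial time (Mei et al., 2020). In a mixture the ranking does change. This is why our lower bound holds from uniform weights and for long inner loops. The device of an action that looks bad early and is slow to return appears in the lower bound of Li et al. (2023), which uses a long chain of states and on-policy gradients.

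## 5 Limitations and future work

The bounds are worst-case, and we have not optimized $c$ or $K_0$, which the proof makes very conservative. The constant in the exponent remains open. For $S=1$, the power of $1/\epsilon$ lies between $(K-1)/3$ and $K$. A factor $\log N$ also separates the ranges of $\log\lambda$ in Theorems 3.3 and 3.5.

We treat fixed components, exact gradients and constant step sizes. Adaptive M-step lengths, adaptive optimizers and stochastic gradients may behave differently. We report no experiments, and it would be useful to know how often this mechanism occurs on real data.

## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.
- P.-C. Aubin-Frankowski, A. Korba, F. Léger. Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM. *NeurIPS*, 2022.
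- S. Balakrishnan, M. Wainwright, B. Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics*, 2017.
- X. Bing, F. Bunea, M. Wegkamp, W. Wu. Near-purity screening and dominant-atom estimation in softmax mixtures and their ensembles. arXiv:2611.12647, 2026.
- C. Bishop. Mixture density networks. Technical report, Aston University, 1994.
- A. Candocia, A. Varma, M. Davenport. Provably learning mixtures of linear experts. arXiv:2611.05184, 2026.
- T. Cover. An algorithm for maximizing expected log investment return. *IEEE Transactions on Information Theory*, 1984.
- I. Csiszár, G. Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, 1984.
- A. Dempster, N. Laird, D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *JRSS B*, 1977.
- F. Kunstner, R. Kumar, M. Schmidt. Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent. *AISTATS*, 2021.
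- K. Lange. A gradient algorithm locally equivalent to the EM algorithm. *JRSS B*, 1995.
- G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 2023.
- J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.
- R. Salakhutdinov, S. Roweis, Z. Ghahramani. Optimization with EM and expectation-conjugate-gradient. *ICML*, 2003.
- Y. Vardi, L. Shepp, L. Kaufman. A statistical model for positron emission tomography. *JASA*, 1985.
- Z. Wang, Y. Chen, Y. Li, B. Ding. Fine-tuning on self-generated and reward-weighted data: Learning dynamics, convergence rates, and benefits of off-policyness. arXiv:2609.36945, 2026.
- C. F. J. Wu. On the convergence properties of the EM algorithm. *Annals of Statistics*, 1983.
- L. Xu, M. Jordan. On convergence properties of the EM algorithm for Gaussian mixtures. *Neural Computation*, 1996.
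- W. Xu, M. Fazel, S. Du. Toward global convergence of gradient EM for over-parameterized Gaussian mixture models. *NeurIPS*, 2024.
- Y. Zhang, M. Zhou, W. Xu, M. Fazel, S. Du. Is $\sqrt d$ separation necessary for gradient EM to learn Gaussian mixtures in high dimensions? arXiv:2610.07551, 2026.
- R. Zhao. Non-asymptotic convergence analysis of the multiplicative gradient algorithm for the log-optimal investment problems. arXiv preprint, 2021.
- M. Zhou, W. Xu, M. Fazel, S. Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv preprint, 2025.

## A Proofs for Section 3.1

Sums weighted by $\pi^\star$ run over its support. Write $g_{b,s}=M_b-\pi_{b,s}$ and $\Delta_b=d_b-d_{b+1}$.

**Lemma A.1.** Every $\pi$ with full support satisfies

$$\sum_a\pi^\star(a)\log R_\pi(a)\ge d(\pi),\qquad\sum_a\frac{\pi^\star(a)}{R_\pi(a)}\le1.$$

*Proof.* Let $f^\star=f_{\pi^\star}$. The optimality conditions say that $R_{\pi^\star}\le1$, with equality on the support of $\pi^\star$. For $a$ in that support, $\mathbb E_a[h]=\mathbb E[h\ell_a/f^\star]$ is therefore an expectation under a probability measure. We have $\sum_a\pi^\star(a)\mathbb E_a=\mathbb E$ and $R_\pi(a)=\mathbb E_a[f^\star/f_\pi]$.

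Jensen's inequality for the logarithm gives the first claim. Jensen's inequality for $1/x$ bounds the second sum by $\mathbb E[f_\pi/f^\star]=\langle\pi,R_{\pi^\star}\rangle\le1$. ∎

**Lemma A.2.** We have $\Delta_b\ge\frac{3\eta}4\sum_{s<S_b}\|g_{b,s}\|_2^2$. The norm $\|g_{b,s}\|_2$ is nonincreasing for $0\le s\le S_b$.

*Proof.* Let $Q(\theta)=\sum_aM_b(a)\log\pi_\theta(a)$. Jensen's inequality under the posterior of each observation gives $L(\pi_\theta)-L(\pi_b)\ge Q(\theta)-Q(\theta_{b,0})$.

The gradient of $Q$ is $M_b-\pi_\theta$. Its negative Hessian $\operatorname{diag}(\pi_\theta)-\pi_\theta\pi_\theta^\top$ has eigenvalues in $[0,\frac12]$. Each step thus raises $Q$ by at least $\eta(1-\eta/4)\|g_{b,s}\|_2^2$. Also $g_{b,s+1}=(I-\eta H)g_{b,s}$ for an averaged negative Hessian $H$, which proves the second claim. ∎

**Proof of Lemma 3.1.** Fix $q\in(0,1]$, and for $m\in(0,1]$ let

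$$h(m)=1-e^{-\eta(m-q)}-\eta q\log(m/q).$$

Then $h(q)=0$, and $h'(m)$ has the sign of $me^{-\eta m}-qe^{-\eta q}$. Since $me^{-\eta m}$ is increasing on $[0,1]$, we get $h\ge0$. Take $q=\pi^t(a)$ and $m=M_b(a)$, and multiply by $u^t(a)=1/(qZ^t)$. This proves (1), which is trivial when $M_b(a)=0$.

The logits sum to zero, so the AM–GM inequality gives $Z^t\ge K$. Next,

$$u^{t+1}(a)\le u^t(a)e^{\eta\pi^t(a)}\le u^t(a)\big(1+2\eta\pi^t(a)\big)=u^t(a)+2\eta/Z^t,$$

so $u^t(a)\le\bar u+2\tau^t$. Conservation also gives $e^{\theta^t(a)}=\prod_{a'\ne a}u^t(a')$, and hence $Z^t\le K(\bar u+2\tau^t)^{K-1}$. By convexity,

$$(\bar u+2\tau^{t+1})^K-(\bar u+2\tau^t)^K\ge K(\bar u+2\tau^t)^{K-1}\frac{2\eta}{Z^t}\ge2\eta.$$

Summing proves (2). ∎

**Proof of Theorem 3.2.** By Lemma A.2, $d_b$ is nonincreasing and $\sum_b\Delta_b\le d_0$. That lemma and the Cauchy–Schwarz inequality give

$$\log\frac{\pi_{b,s}(a)}{\pi_b(a)}\le\sqrt2\,\|\theta_{b,s}-\theta_{b,0}\|_2\le\sqrt{\tfrac83\eta s\Delta_b}\le\frac\epsilon2+\frac{4\lambda\Delta_b}{3\epsilon}.\tag{3}$$

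Let $U^t=\langle\pi^\star,u^t\rangle$, so that $U^t\ge0$ and $U^0\le\bar u$. Suppose that $d_b>\epsilon$ for all $b<B$. For each step in these stages, (1), (3) and Lemma A.1 yield

$$U^t-U^{t+1}\ge\frac\eta{Z^t}\Big(\frac\epsilon2-\frac{4\lambda\Delta_b}{3\epsilon}\Big).$$

One stage adds at most $\lambda/K$ to $\tau$. Summing over the first $BS$ steps gives

$$\tau^{BS}\le\frac{2\bar u}\epsilon+\frac{8\lambda^2d_0}{3K\epsilon^2}.$$

By (2), this bounds $B$. Since $\epsilon$ is arbitrary, $d_b\to0$.

From uniform weights, $\bar u=1$ and $8d_0/(3K)\le8/(3e)<1$. Thus $1+2\tau^{BS}\le(5+2\lambda^2)/\epsilon^2$, and (2) gives the first bound. If $S=1$, only $s=0$ occurs and the left side of (3) vanishes. Then $\tau^B\le1/\epsilon$, which gives the second bound. ∎

## B Proofs for Section 3.2

Constants $c_1,c_2,C$ depend only on $p$, and $C$ may change from line to line. The constants $c$ and $1/K_0$ are chosen sufficiently small at the end. Write $\lambda_b=\eta S_b=\lambda(b+1)^p$ and $n=K-2$.

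### B.1 The instance and its dynamics

Let $k=\log(K\Lambda)/\log K$. The hypotheses give $1\le k\le c/\epsilon$, and also $k\le1+\log\Lambda\le\Lambda$. Set

$$A=(32\epsilon k)^{1/3},\qquad\delta=A/k.$$

Then $\delta A^2=32\epsilon$ and $\delta\le A\le(32c)^{1/3}$. So $A$ is as small as we need, and in particular $A\le1/100$. The likelihoods are as follows.

| Observation | Frequency | Component 1 | Component 2 | Components $3,\dots,K$ |
|---|---|---|---|---|
| 1 | $1-\delta$ | $0$ | $1$ | $1-8\delta$ |
| 2 | $\delta$ | $(1+A)/\delta$ | $1$ | $7$ |

The last $n$ logits stay equal by symmetry. With $\kappa=\frac{n+2}{n+1}$, define

$$x=\pi(1),\quad\xi=\theta(2)-\theta(3),\quad z=\frac n{e^\xi+n},\quad G=e^{\xi/(n+1)},\quad\omega=\kappa\theta(1),\quad V=e^{-\omega}.$$

The decoys have total weight $(1-x)z$. Subscripts $b$ and $(b,s)$ are used as for $\pi$.

Conservation gives $\theta(3)=-(\xi+\theta(1))/(n+1)$. Together with $e^\xi\le n/z$, this yields

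$$\frac x{1-x}=\frac{Gz}{nV},\qquad G\le2z^{-1/(n+1)}\le\frac2{\sqrt z}.\tag{4}$$

For $\xi\ge0$, we also have

$$\frac{d}{d\xi}\log(Gz)=\frac1{n+1}-(1-z)\in[-1,0].\tag{5}$$

**The target.** The two mixture likelihoods are

$$f(1)=(1-x)(1-8\delta z)\le1,\qquad f(2)=\frac{(1+A)x}\delta+(1-x)(1+6z)\ge1.$$

Since $R_\pi(1)=(1+A)/f(2)$,

$$1-\frac{2x}\delta-6z\le R_\pi(1)\le1+A,\qquad\text{and}\qquad R_\pi(1)\le\tfrac12\ \text{ if }z\ge\tfrac12.\tag{6}$$

Observation 2 contributes at most a fraction $\delta$ of $R_\pi(2)=(1-\delta)/f(1)+\delta/f(2)$. So $R_\pi(3)/R_\pi(2)$ is an average of $1-8\delta$ and $7$, with weight at most $\delta$ on the latter. It therefore lies in $[1-8\delta,1-\delta]$, and

$$\gamma_b:=\log\frac{R_{\pi_b}(2)}{R_{\pi_b}(3)}\in[\delta,9\delta].$$

Put $X_b=M_b(1)$ and $\psi(\xi)=(e^\xi-1)/(e^\xi+n)$. Then $\pi(2)-\pi(3)=(1-x)\psi(\xi)$ and $M_b(2)-M_b(3)=(1-X_b)\psi(\xi_b+\gamma_b)$. One gradient step is exactly

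$$\omega_{b,s+1}-\omega_{b,s}=\eta\kappa(X_b-x_{b,s}),\tag{7}$$

$$\xi_{b,s+1}-\xi_{b,s}=\eta(1-X_b)\big[\psi(\xi_b+\gamma_b)-\psi(\xi_{b,s})\big]+\eta(x_{b,s}-X_b)\psi(\xi_{b,s}).\tag{8}$$

**The gap.** Let $H(x)$ be the log-likelihood of the weights $(x,1-x,0,\dots,0)$. Using $\log(1+y)\le y$ gives $H(x)\le Ax$ and

$$L(\pi)\le H(x)-8\delta(1-\delta)z+6\delta z\le Ax-\delta z.$$

At $x/(1-x)=\delta A/4$, the bounds $y-y^2/2\le\log(1+y)\le y$ for $y\ge0$ give

$$H(x)=\delta\log\Big(1+\frac{(1+A)A}4\Big)-\log\Big(1+\frac{\delta A}4\Big)\ge\frac{\delta A^2}8.$$

Consequently,

$$x\le\frac{\delta\sqrt z}2\quad\Longrightarrow\quad d(\pi)\ge\delta\Big(\frac{A^2}8+z-\frac{A\sqrt z}2\Big)\ge\frac{\delta A^2}{16}=2\epsilon.\tag{9}$$

### B.2 Progress within a stage

Call step $(b,s)$ *quiet* if

$$|x_{b,s}-X_b|\min\{1,\xi_{b,s}\}\le\delta z_b/5.$$

**Lemma B.1.** Suppose that $\xi_b\ge0$ and $x_b\le\frac14$, and put $v_b=z_b(1-z_b)$. If the first $s$ steps of stage $b$ are quiet, then

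$$0\le\xi_{b,s}-\xi_b\le10\delta\min\{1,2\lambda_bv_b\}.\tag{10}$$

If all its steps are quiet, then

$$\xi_{b+1}-\xi_b\ge\frac\delta6\min\{1,\lambda_bv_b\},\qquad e^{\xi_{b+1}}-e^{\xi_b}\le n\lambda_b.\tag{11}$$

*Proof.* Let $y_s=\xi_{b,s}-\xi_b$, and assume inductively that $y_s\in[0,10\delta]$. By the mean value theorem, (8) reads $y_{s+1}=(1-h_s)y_s+h_sa_s$, where

$$h_s=\eta(1-X_b)\psi'(\tilde\xi),\qquad a_s=\gamma_b+\frac{(x_{b,s}-X_b)\psi(\xi_{b,s})}{(1-X_b)\psi'(\tilde\xi)}$$

for some $\tilde\xi\in[\xi_b,\xi_b+10\delta]$.

We have $\psi'=\frac{n+1}nz(1-z)$ and $\psi=(1-z)(1-e^{-\xi})$. The logarithms of $z(1-z)$ and $1-z$ are 1-Lipschitz in $\xi$. Since $10\delta\le0.1$ and $X_b\le\frac12$,

$$0.45\,\eta v_b\le h_s\le2\eta v_b\le\tfrac12,\qquad0\le\psi(\xi_{b,s})\le1.11(1-z_b)\min\{1,\xi_{b,s}\}.$$

A quiet step thus has $|a_s-\gamma_b|\le\delta/2$, so $a_s\in[\delta/2,10\delta]$. This closes the induction.

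It follows that $y_s$ lies between $\delta/2$ and $10\delta$ times $1-\prod_{r<s}(1-h_r)$. This gives (10) and the first part of (11). Finally, $e^{\xi_b}z_b\le n$ gives

$$e^{\xi_{b+1}}-e^{\xi_b}\le2e^{\xi_b}\cdot20\delta\lambda_bz_b\le n\lambda_b.\qquad∎$$

### B.3 First phase: the useful component falls behind

Let $b_1$ be the first stage with $\xi_b>\log n$, or equivalently $z_b<\frac12$.

**Lemma B.2.** The index $b_1$ is finite, and all earlier steps are quiet. With $\bar\lambda=\lambda_{b_1}$ and $\bar\Lambda=\max\{1,\bar\lambda/K\}$, there is $c_1>0$ such that

$$\delta b_1\min\{1,\bar\lambda\}\ge\frac{\log n}{10},\qquad V_{b_1}\ge\frac{2c_1\bar\Lambda}\delta.\tag{12}$$

*Proof.* Put $m_b=\min\{1,\lambda_b/K\}$ and $\sigma_b=\sum_{j<b}m_j$. We prove by induction that all steps before stage $b\le b_1$ are quiet, and that

$$1/x_b\ge K(1+\sigma_b/16),\qquad\min\{1,\xi_b\}\le100\delta\sigma_b.\tag{13}$$

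This holds at $b=0$. Assume it at some $b<b_1$, and let $e_s=\omega_b-\omega_{b,s}$. Suppose that the first $s$ steps of the stage are quiet and that $e_s\ge0$.

**Step $s$ is quiet.** If $\xi_b\le1$, then $2v_b\le2e/n\le10/K$. So (10) and (13) give

$$\min\{1,\xi_{b,s}\}\le100\delta(\sigma_b+m_b).\tag{14}$$

If $\xi_b>1$, this follows directly from (13). By (4), (5) and (10),

$$x_b(1-e_s-10\delta)\le x_be^{-e_s-10\delta}\le x_{b,s}\le x_b.$$

Also $X_b\le x_b/2$ by (6). Therefore

$$|x_{b,s}-X_b|\min\{1,\xi_{b,s}\}\le\frac{100\delta(\sigma_b+1)}{K(1+\sigma_b/16)}\le\frac{1600\delta}K\le\frac{\delta z_b}5.$$

**The weight $x$ decreases.** By (7),

$$e_{s+1}\ge(1-\eta\kappa x_b)e_s+\eta\kappa x_b/4\ge0.$$

This completes the induction on $s$, and gives $e_{S_b}\ge\frac14(1-e^{-\lambda_bx_b})\ge\frac18\min\{1,\lambda_bx_b\}$. By (4) and (5), the quantity $1/x-1$ grows by a factor of at least $1+e_{S_b}$ over the stage. Hence

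$$\frac1{x_{b+1}}\ge\frac1{x_b}+\frac1{16}\min\Big\{\frac1{x_b},\lambda_b\Big\}.\tag{15}$$

Together with (14), this proves (13) at $b+1$.

**Length of the phase.** On $0\le\xi\le\log n$, the increments in (11) are bounded away from zero, so $b_1$ is finite. By (10), $\delta b_1\ge(\log n)/10$. By (13),

$$\frac1{100}\le\delta\sigma_{b_1}\le\frac{\delta b_1\bar\lambda}K.$$

These two bounds prove the first part of (12) for large $K$.

**Depth of the fall.** We claim that $1/x_{b_1}\ge K\bar\Lambda/(C\delta)$. If $\bar\lambda\le K$, this follows from (13) and $\delta\sigma_{b_1}\ge1/100$.

Otherwise, consider the stages $b_1/2\le b<b_1$, in which $\lambda_b\ge2^{-p}\bar\lambda$. By (15), $1/x_b$ grows by a factor of at least $17/16$ per stage until it reaches $2^{-p}\bar\lambda$. This takes at most $17\log\bar\Lambda+1$ stages. Since $\log\Lambda\le k\log K=A(\log K)/\delta\le20Ab_1$,

$$17\log\bar\Lambda+1\le340Ab_1+17p\log(b_1+1)+1\le b_1/4.$$

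Here we used that $A$ is small and that $b_1\ge10\log n$ is large. At least $b_1/5$ stages remain, and each adds at least $2^{-p}\bar\lambda/16$ to $1/x$. As $b_1\ge1/(10\delta)$, the claim follows.

Finally, $z_{b_1}\ge\frac13$ by (10), and $G_{b_1}\ge1$. So (4) gives $V_{b_1}\ge1/(6nx_{b_1})$, which proves (12). ∎

### B.4 Second phase: recovery takes exponentially long

For a constant $c_2\in(0,1)$ chosen below, let $b_2$ be the first $b\ge b_1$ with $G_b>c_2\bar\Lambda/A$. Set $b_2=\infty$ if there is none. Put $\rho_b=(b+1)/(b_1+1)$, so that $\lambda_b=\bar\lambda\rho_b^p$.

**Lemma B.3.** For every finite $b$ with $b_1\le b\le b_2$:

1. All steps before stage $b$ are quiet.
2. $z_b\le\min\{\frac12,\rho_b^{-(p+1)}\}$.
3. $V_b\ge c_1\bar\Lambda/\delta$.

*Proof.* The case $b=b_1$ follows from Lemma B.2. Assume the claims up to some $b<b_2$. The constants $C$ below do not depend on $c_2$.

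Let $\alpha=1/(2p+2)$ and take $n+1\ge1/\alpha$. By (4) and claim 2,

$$\lambda_bG_bz_b\le2\bar\lambda z_b^{\frac1{p+1}-\frac1{n+1}}\le2K\bar\Lambda z_b^\alpha.\tag{16}$$

By (4), (16) and claim 3, for large $K$,

$$x_b\le\frac{\delta G_bz_b}{c_1n\bar\Lambda}\le\frac{\delta\sqrt{z_b}}2,\qquad\lambda_bx_b\le C\delta.\tag{17}$$

**Claim 1.** Suppose that the first $s$ steps of stage $b$ are quiet and start with $x\le2x_b$. Then (7) and (17) give $|\omega_{b,s}-\omega_b|\le C\delta$. By (4), (5) and (10),

$$|x_{b,s}-x_b|\le C\delta x_b\le x_b.$$

Combining this with (6), (17) and $\delta\le A$ gives

$$X_b-x_{b,s}\le CAx_b,\tag{18}$$

$$|X_b-x_{b,s}|\le Cx_b(A+\sqrt{z_b})\le\frac{C\delta z_b}{n\bar\Lambda}\big(AG_b+G_b\sqrt{z_b}\big)\le\frac{C\delta z_b}n.$$

The last inequality uses $AG_b\le\bar\Lambda$ and (4). So step $s$ is quiet for large $K$, and by induction the whole stage is quiet.

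Write $D_b=\xi_{b+1}-\xi_b$. Since $z_b\le\frac12$, Lemma B.1 gives

$$\frac\delta{12}\min\{1,\lambda_bz_b\}\le D_b\le1.\tag{19}$$

**Claim 2.** We have $z_{b+1}\le z_b$ and $(\rho_{b+1}/\rho_b)^{p+1}\le e^{(p+1)/(b+1)}\le2$. This settles the case $z_b\le\frac12\rho_b^{-(p+1)}$.

Otherwise $\lambda_bz_b\ge\bar\lambda/(2\rho_b)$. By (19) and (12), for large $K$,

$$\log\frac{z_b}{z_{b+1}}\ge\frac{D_b}2\ge\frac{\delta\min\{1,\bar\lambda\}}{48\rho_b}\ge\frac{\log n}{480(b+1)}\ge\frac{p+1}{b+1}.$$

So claim 2 holds at $b+1$ in this case too.

**Claim 3.** For $b_1\le j\le b$, (7), (18) and (4) give

$$V_j-V_{j+1}\le V_j(\omega_{j+1}-\omega_j)\le CA\lambda_jV_jx_j\le\frac{CA}nG_j\lambda_jz_j.$$

By (19), $\lambda_jz_j\le12(1+\lambda_jz_j)D_j/\delta$. Using (16), we obtain

$$V_j-V_{j+1}\le\frac{CA}\delta\Big(\frac{G_j}n+\bar\Lambda z_j^\alpha\Big)D_j.$$

Now compare the sums with integrals in $\xi$. Since $z_j\le e^{-(\xi_j-\log n)}$ and $D_j\le1$,

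$$\sum_{j=b_1}^bG_jD_j\le(n+1)G_{b+1}\le\frac{2(n+1)c_2\bar\Lambda}A,\qquad\sum_{j=b_1}^bz_j^\alpha D_j\le\frac e\alpha.$$

Hence $V_{b_1}-V_{b+1}\le C(c_2+A)\bar\Lambda/\delta$. Choose $c_2$ with $2Cc_2\le c_1$, and require $A\le c_2/2$. Then (12) gives claim 3 at $b+1$. ∎

**Proof of Theorem 3.3.** The first chain of inequalities in (17) uses only (4) and claim 3, so it holds for every finite $b\in[b_1,b_2]$. By (9) and the monotonicity of $d_b$, we have $d_b\ge2\epsilon$ for all $b\le b_2$. There is nothing more to prove if $b_2=\infty$.

Otherwise, summing the second part of (11) gives

$$1+n\eta T_\epsilon\ge e^{\xi_{b_2}}=G_{b_2}^{K-1}>(c_2\bar\Lambda/A)^{K-1}.$$

We have $c_2\bar\Lambda/A\ge2$, $2^{K-1}-1\ge n$, $\bar\Lambda\ge\Lambda$ and $A^3\le32\epsilon\Lambda$. Therefore

$$\eta T_\epsilon\ge\Big(\frac{c_2\Lambda}{2A}\Big)^{K-1}\ge\Big(\frac{c_2^3\Lambda^2}{256\,\epsilon}\Big)^{(K-1)/3}.$$

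Taking $c\le c_2^3/256$ completes the proof. ∎

## C Proofs for Section 3.3

**Lemma C.1.** In one stage of GEM($S$), the normalizer $Z=\sum_ae^{\theta(a)}$ grows by a factor of at most $1+\lambda$.

*Proof.* Drop the stage index, and let $\hat Z_s=\max_{r\le s}Z_r$. If $g_s(a)>0$, then $\pi_s(a)e^{g_s(a)}\le M(a)$, because $me^{-m}$ is increasing on $[0,1]$. By convexity,

$$\pi_s(a)e^{\eta g_s(a)}\le\pi_s(a)+\eta g_s(a)\le M(a).$$

If $g_s(a)\le0$, the logit does not increase. These two cases give, by induction and by summation respectively,

$$e^{\theta_s(a)}\le\max\{e^{\theta_0(a)},M(a)\hat Z_s\},\qquad Z_{s+1}\le Z_s+\eta Z_s\sum_ag_s(a)_+.$$

Since the entries of $g_s$ sum to zero,

$$Z_s\sum_ag_s(a)_+=\sum_a\big(e^{\theta_s(a)}-M(a)Z_s\big)_+\le Z_0+\hat Z_s-Z_s.$$

As $\eta\le1$, it follows that $Z_{s+1}\le\hat Z_s+\eta Z_0$. Thus $\hat Z_S\le(1+\lambda)Z_0$. ∎

**Proof of Theorem 3.5.** The definition of $B$ gives $B\ge\max\{2,1/\epsilon\}$ and $K\le e^{B/2}\le\lambda$. Put $\beta=\lambda^{-1/(8B)}\le B^{-25}$.

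We first collect two estimates. By Lemma A.2,

$$\|M_b-\pi_{b+1}\|_\infty\le\sqrt{\frac{4\log K}{3\lambda}}\le\sqrt B\,\beta^{4B}.\tag{20}$$

By Lemma C.1, (2) and $\tau^{bS}\le\lambda b/K$, every $b\ge1$ satisfies

$$\frac1{\pi_b(a)}=Z^{bS}u^{bS}(a)\le(1+\lambda)^b(K+2\lambda b)\le\lambda^{4b}.\tag{21}$$

Call $a$ *regular* if $R_{\pi_b}(a)\ge\beta$ for all $b<B$. By Lemma A.1, Markov's inequality and a union bound, the other components have total $\pi^\star$-mass at most $B\beta$.

**Regular components.** Suppose that $\pi_b(a)\ge(\beta/2)^b/K$ for some $b<B$, as holds at $b=0$. Then $M_b(a)\ge(\beta/2)^B/K\ge\beta^{2B}$. By (20),

$$\pi_{b+1}(a)\ge(1-\sqrt B\beta^{2B})M_b(a)\ge(1-\epsilon/8)M_b(a).$$

This proves the assumed bound at $b+1$. It also gives $\log(M_b(a)/\pi_{b+1}(a))\le\epsilon/4$ for every $b<B$.

**Other components.** By (21) and $M_b(a)\le1$, their total contribution to $\sum_a\pi^\star(a)\log(M_b(a)/\pi_{b+1}(a))$ is at most

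$$B\beta\cdot4B\log\lambda=32B^3\beta\log(1/\beta)\le32B^3\sqrt\beta\le\epsilon/4.$$

**The number of stages.** Combining the two cases with Lemma A.1, every $b<B$ satisfies

$$\mathrm{KL}(\pi^\star\|\pi_b)-\mathrm{KL}(\pi^\star\|\pi_{b+1})=\sum_a\pi^\star(a)\Big[\log R_{\pi_b}(a)-\log\frac{M_b(a)}{\pi_{b+1}(a)}\Big]\ge d_b-\frac\epsilon2.$$

If $d_b>\epsilon$ for all $b<B$, summation would give $\log K>B\epsilon/2\ge\log K$, a contradiction. Hence $d_b\le\epsilon$ for some $b\le B-1\le2N$. ∎
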